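\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Coarse-grained modeling with unknown fast dynamics: what the total $p$-variations determine.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the total $p$-variations $D_p$ of a slow variable on $[0,T]$ reveal about its homogenized diffusion coefficient $\sigma^2$, when neither the fast dynamics nor the scale separation is known. For reversible fast dynamics and $1<p<2$, we prove that $\E D_p^p\le K_p(\E D_1)^{2-p}(\sigma^2T)^{p-1}$, with a universal constant $K_p\le\Gamma(p+1)\Gamma(2-p)$. With the best constant, the resulting lower bound on $\sigma^2$ becomes exact for every system as $p\uparrow2$. The explicit inequality comes from a concavity theorem: the reciprocal of the growth rate of the truncated variation is concave in the truncation level, and its slope decreases to $1/\sigma^2$. This also leads to estimators of $\sigma^2$ and of the scale separation, which we apply to a multiscale OU process.
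\end{abstract}

\bigskip
{\bf AMS subject classifications:} 60G17, 60J55, 62M05.

\section{Introduction}

A coarse-grained model is most useful when the fast degrees of freedom of a system are poorly understood. Its parameters then have to be fitted to the slow variable alone, with no model for what has been left out. For the diffusion coefficient of a homogenized equation, the usual approach is to compute a quadratic variation from subsampled data \cite{PS}. A good subsampling step, however, depends on the unknown scale separation $\epsilon$.

Papavasiliou \cite{Pap} proposed to take a supremum over all partitions instead, that is, to use the total $p$-variation. She studied this for one Ornstein-Uhlenbeck model, on time intervals that may shrink with $\epsilon$. For $p<2$, the normalization of her estimator depends on both $\epsilon$ and the model. For $p=2$, as we explain below, the estimator diverges. This leaves the following question: {\it do the total $p$-variations with $p<2$ say anything about the diffusion coefficient if the fast dynamics are unknown?}

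We answer it for reversible fast dynamics. Each $p$-variation, combined with the length of the path, gives a lower bound that involves neither $\epsilon$ nor the model. These bounds converge to the true value as $p\uparrow2$. No upper bound can be obtained while $p$ stays away from $2$, and the lower bound fails without reversibility.

Our main contribution is the structural result behind the explicit bound. It concerns the truncated variation, which is the supremum over partitions with $|x|^p$ replaced by $(|x|-c)_+$. We show that the reciprocal of its growth rate is a concave function of $c$, whose asymptotic slope is the reciprocal of the diffusion coefficient. Every chord of this curve thus gives a lower bound, at any scale, and the bounds improve monotonically as $c$ grows. To our knowledge, neither the concavity nor the $p$-variation inequality has been observed before.

In section \ref{review}, we describe the systems we consider and review what is known about their variations.

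In section \ref{main}, we prove the concavity theorem and then the results on the total $p$-variation. We find the asymptotics of the best constant at both ends of the range $1<p<2$, though not its exact value in between. Finally, we estimate the diffusion coefficient and the scale separation from one short path.

\section{Variations of multiscale diffusions: A review}
\label{review}

\subsection{The limiting equation for reversible fast dynamics}

We consider slow variables of the form
\[
X^\epsilon_t=\frac1\epsilon\int_0^tf(Y_{s/\epsilon^2})\,ds=\epsilon X_{t/\epsilon^2},\qquad X_t=\int_0^tf(Y_s)\,ds .
\]
We call $(Y,f)$ a {\it system} if the following holds.
\begin{assumption}
\begin{itemize}
\item[(i)] $Y$ is a stationary c\`adl\`ag Markov process on a Polish space, with marginal $\mu$. Its semigroup $P_t=e^{-tA}$ is self-adjoint and strongly continuous on $L_2(\mu)$, and fixes only the constants.
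\item[(ii)] $f\in L_2(\mu)$ is real, centered and not identically zero, and
\[
\sigma^2=\sigma(f)^2:=2\int_0^\infty\ip{f}{P_tf}\,dt<\infty .
\]
\end{itemize}
\end{assumption}
Here $\ip\cdot\cdot$ is the inner product of $L_2(\mu)$. We write $\cE(w)=\cE(w,w)=\|A^{1/2}w\|_2^2$ for the Dirichlet form and $m=\int|f|\,d\mu$ for the mean speed. By the spectral theorem,
\begin{equation}
\label{dirichlet}
\frac{\sigma^2}2=\sup_w\{2\ip fw-\cE(w)\},\qquad \frac2{\sigma^2}=\inf\{\cE(w):\ip fw=1\}.
\end{equation}
It is enough to use bounded $w$, since these are dense in the domain of $\cE$.

\begin{theorem}[\cite{KV}]
\label{th:KV}
For every system, $X^\epsilon\Rightarrow\sigma B$ in ${\mathcal C}([0,T],{\mathbb R})$ as $\epsilon\to0$, where $B$ is a standard Brownian motion.
\end{theorem}

Two examples will recur. The {\it OU model} is the stationary version of the model in \cite{Pap}, with $dY=-Y\,dt+dW$ and $f(y)=\sigma y$. In the {\it telegraph model}, the velocity $f(Y)$ takes the values $\pm m$ and changes sign at rate $m^2/\sigma^2$.

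\subsection{Estimates based on the total $p$-variation: a review}

For an even function $\phi\ge0$, we set
\[
V_\phi(X)_T=\sup_{0\le t_0<\dots<t_n\le T}\ \sum_i\phi(X_{t_{i+1}}-X_{t_i}).
\]
The total $p$-variation is $D_p(X)_T=V_{|\cdot|^p}(X)_T^{1/p}$, and we use the same notation for sequences. By superadditivity, the rate
\[
d_p:=\lim_{T\to\infty}\frac{\E D_p(X)_T^p}T=\sup_{T>0}\frac{\E D_p(X)_T^p}T
\]
exists, and $d_1=m$. By Kingman's theorem, $D_p(X)_T^p/T\to d_p$ almost surely. Hence $\epsilon^{2-p}D_p(X^\epsilon)_T^p/T\to d_p$ in probability whenever $T/\epsilon^2\to\infty$. This includes the short paths $T=\epsilon^\alpha$, $\alpha<2$, of \cite{Pap}.

For centered random walks, linear growth of $\E D_p^p$ for $p<2$ is due to Bretagnolle (see \cite{Qian}). At $p=2$, we will need the Gaussian case of a theorem of Lewko and Lewko.

\begin{theorem}[\cite{LL}]
\label{th:LL}
If $S$ is a random walk with standard Gaussian steps, then $D_2(S)_n^2/(2n\log\log n)\to1$ almost surely.
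\end{theorem}

We do not use the values given for $d_p$ in \cite{Pap}. They rest on replacing the supremum by the sum over all consecutive extrema, which is not valid for $p>1$: consider the increments $1,-\delta,1$. In fact, $D_2$ is lower semicontinuous and is infinite on Brownian paths, so Theorem \ref{th:KV} implies that $D_2(X^\epsilon)_T\to\infty$ in probability.

The sum of squares over consecutive extrema was later studied in its own right in \cite{MP}. It is asymptotically unbiased in the OU model. Theorem 4.2 of that preprint asserts the same for general reversible diffusions, but a further hypothesis is needed. Take $A=-\partial_y^2+y\partial_y$ and $f=y^2+y-1$, so that $f=Ag$ with $g=y+(y^2-1)/2$. Let $\tau$ be the hitting time of the two zeros of $f$, and let $h(y)=\E_yg(Y_\tau)$. The mean rate of that sum is
\[
2\,\E\Big[f(Y_0)\int_0^\tau f(Y_t)\,dt\Big]=2\ip f{g-h}=\sigma^2-2\cE(h).
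\]
This is smaller than $\sigma^2$, because $g$ takes different values at the two zeros. So this estimator does not settle our question either.

\subsection{Truncated variation and transport through a slab}

The truncated variation $V^c$, $c\ge0$, is $V_\phi$ for $\phi(x)=(|x|-c)_+$. \L ochowski and Mi\l o\'s \cite{LM} showed that, for a continuous semimartingale, $cV^c$ tends to the quadratic variation as $c\to0$. We use two elementary facts from \cite[section 2.2]{LM}. The first is
\begin{equation}
\label{lipschitz}
|V^c(X)_T-V^c(X')_T|\le D_1(X-X')_T .
\end{equation}
The second is that cutting the time interval in two lowers $V^c$ by an amount between $0$ and $c$. It follows that $v(c):=\lim_{T\to\infty}\E V^c(X)_T/T$ exists and that
\begin{equation}
\label{additive}
Tv(c)-c\le\E V^c(X)_T\le Tv(c).
\end{equation}

The number $v(c)/2$ is also the loss rate of a fluid queue with buffer $c$, and the flux through a slab of width $c$. In these settings $v$ is known to be convex \cite{KMS}, which needs no reversibility and is weaker than concavity of $1/v$. The formula $1/v(c)\approx1/m+c/\sigma^2$, which adds a ballistic and a diffusive resistance, is familiar as an approximation \cite{dJ}. The eigenfunction expansion that we use below is standard for such problems \cite{AMS,Beals}. Our variational formula is in the spirit of Vladimirov's even-parity principle \cite{Vlad}, but it requires no symmetry under reversal of the velocity.

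\section{The model-free estimates}
\label{main}

Throughout this section, we write
\[
R(c)=\frac1{v(c)},\qquad\rho(c)=R(c)-\frac c{\sigma^2}.
\]

\subsection{The truncated variation}

\begin{theorem}
\label{th:concave}
For every system, $R$ is finite and concave on $[0,\infty)$, and $R(c)/c\to1/\sigma^2$ as $c\to\infty$. Consequently,
\[
\frac{c-b}{R(c)-R(b)}\le\sigma^2\qquad(0\le b<c),
\]
and the left-hand side is nondecreasing in $b$ and $c$ and tends to $\sigma^2$ as $c\to\infty$. In particular,
\begin{equation}
\label{series}
\frac1{v(c)}\ge\frac1m+\frac c{\sigma^2},
\end{equation}
with equality for all $c$ in the telegraph model.

If $f$ is bounded and $A$ has a spectral gap $\gamma>0$, then $\rho$ has a finite limit $\rho_\infty$ and, with $\lambda=\gamma/\|f\|_\infty$,
\begin{equation}
\label{exponential}
\rho_\infty\tanh(\lambda c/2)\le\rho(c)\le\rho_\infty .
\end{equation}
\end{theorem}

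We start with an exact formula for {\it finite systems}, by which we mean that $Y$ is an irreducible chain on a finite set and $f$ vanishes nowhere. Choose $g$ with $Ag=f$, so that $\ip fg=\cE(g)=\sigma^2/2$, and let
\[
\cH=\{w:\ip fw=\ip{fg}w=0\}.
\]
The map $w\mapsto(\ip fw,\ip{fg}w)$ is invertible on the span of $1$ and $g$, so $\cH$ is a complement of this span. The form $\cE$ is positive definite on $\cH$, and $\cE(g,w)=0$ for $w\in\cH$. The operator $f^{-1}A$ maps $\cH$ injectively into itself, and it is symmetric for $\cE$ because $\cE(f^{-1}Aw,w')=\ip{f^{-1}Aw}{Aw'}$. Thus $\cH$ has an $\cE$-orthonormal basis $(w_k)$ with
\[
Aw_k=\lambda_kfw_k,\qquad\lambda_k\in{\mathbb R}\setminus\{0\}.
\]
We expand any function as $w=\beta_0+\beta g+\sum_k\beta_kw_k$ and define
\[
Q_c(w)=\frac c2\,\beta^2\cE(g)+\sum_k\frac{\tanh(\lambda_kc/2)}{\lambda_k}\,\beta_k^2 .
\]

\begin{lemma}
\label{lem:formula}
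For a finite system and $c\ge0$,
\begin{equation}
\label{formula}
v(c)=\max_w\big\{2\ip fw-\ip{|f|}{w^2}-Q_c(w)\big\}.
\end{equation}
\end{lemma}
\begin{proof}
For $c=0$, both sides equal $m$. Let $a=c/2>0$ and
\[
Gw=a\beta+\sum_k\tanh(\lambda_ka)\beta_kw_k .
\]
Since $\ip f{w'}=\beta'\cE(g)$ and $\ip{fw_k}{w'}=\beta'_k/\lambda_k$, the bilinear form of $Q_c$ is $\ip{fGw}{w'}$. The functional in (\ref{formula}) is strictly concave. Its maximizer $w$ satisfies
\begin{equation}
\label{euler}
|f|w+fGw=f,
\end{equation}
and the maximum equals $\kappa:=\ip fw$. With the coefficients of this $w$, set
\[
u(x,y)=\beta_0+\beta(x+g(y))+\sum_k\beta_k\frac{e^{\lambda_kx}}{\cosh(\lambda_ka)}w_k(y).
\]
Then $f\partial_xu=Au$, $\ip f{u(0,\cdot)}=\kappa$ and $u(\pm a,\cdot)=w\pm Gw$. So (\ref{euler}) says that
\begin{equation}
\label{boundary}
u(a,y)=1\ \text{ if }f(y)>0,\qquad u(-a,y)=-1\ \text{ if }f(y)<0 .
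\end{equation}
The function $fu(0,\cdot)-\kappa$ is centered, so it equals $AU_0$ for some $U_0$. Put $U(x,\cdot)=U_0+\int_0^xu(z,\cdot)\,dz$. Then $f\partial_xU-AU$ has zero derivative in $x$, and therefore equals $\kappa$ everywhere.

Let $Z$ start at $0$ and move with velocity $f(Y)$, except that it rests when this would take it out of $[-a,a]$. Let $\Psi=X-Z$. By (\ref{boundary}), $u(Z,Y)\dot\Psi=|\dot\Psi|$. Dynkin's formula gives
\[
\E U(Z_T,Y_T)-\E U(Z_0,Y_0)=\kappa T-\E D_1(\Psi)_T .
\]
As $U$ is bounded for $|x|\le a$, we get $\E D_1(\Psi)_T/T\to\kappa$. It remains to check that
\[
V^c(X)_T\le D_1(\Psi)_T\le V^c(X)_T+c,
\]
a known link with the Skorokhod problem (cf.\ \cite{LM}). The first inequality holds because $|\Delta X|-c\le|\Delta\Psi|$ over any interval. For the second, take $t_0=0$, and let $t_1<t_2<\cdots$ be the last times at which $\Psi$ moves in its successive stretches of increase and decrease in $[0,T]$. Then $Z_{t_i}=\pm a$, with the sign of the $i$th increment of $\Psi$. Hence $|\Delta X|\ge|\Delta\Psi|$ on the first interval and $|\Delta X|=|\Delta\Psi|+c$ on all the others.
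\end{proof}

The next lemma allows us to leave the finite setting.

\begin{lemma}
\label{lem:continuity}
Let $(Y^n,f_n)$ and $(Y,f)$ be systems. Suppose that the finite-dimensional distributions of $f_n(Y^n)$ converge to those of $f(Y)$, and that $\|f_n\|_2\to\|f\|_2$. Then $v_n(c)\to v(c)$ for every $c\ge0$.
\end{lemma}
\begin{proof}
Let $\tilde X$ have velocity $f(Y_{i\delta})$ on $[i\delta,(i+1)\delta)$. By the spectral theorem, $\E|f(Y_s)-f(Y_0)|^2$ increases with $s$. So (\ref{lipschitz}) and (\ref{additive}) give
\[
\Big|v(c)-\frac1T\E V^c(\tilde X)_T\Big|\le\frac cT+\big(\E|f(Y_\delta)-f(Y_0)|^2\big)^{1/2},
\]
and likewise for each $n$. Here $V^c(\tilde X)_T$ is a Lipschitz function of finitely many velocities. The squared velocities are uniformly integrable, so both expectations converge as $n\to\infty$. Now let $\delta\to0$ and $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:concave}]
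Consider first a finite system. Optimizing (\ref{formula}) over multiples of $w$ shows that $R(c)$ is the minimum of $\ip{|f|}{w^2}+Q_c(w)$ subject to $\ip fw=1$. The constraint means that $\beta=2/\sigma^2$, and so
\begin{equation}
\label{rho}
\rho(c)=\min_{\ip fw=1}\Big\{\ip{|f|}{w^2}+\sum_k\frac{\tanh(|\lambda_k|c/2)}{|\lambda_k|}\beta_k^2\Big\}.
\end{equation}
This is a minimum of nonnegative, nondecreasing, concave functions of $c$. Hence $\rho$ has these three properties. In the telegraph model $\cH=\{0\}$, so $\rho$ is constant. Since $Q_c\le\frac c2\cE$, we also have
\begin{equation}
\label{trial}
v(c)\ge2\ip fw-\ip{|f|}{w^2}-\frac c2\cE(w)\quad\text{for all }w.
\end{equation}
If $|\lambda_k|\ge\lambda$ for all $k$, comparing the terms of (\ref{rho}) gives
\begin{equation}
\label{compare}
\tanh(\lambda c/2)\,\rho(c')\le\rho(c)\le\rho(c')\qquad(c\le c').
\end{equation}
We may take $\lambda=\gamma/\|f\|_\infty$. Indeed, $\ip f1=\ip f{w_k}=0$, so
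\[
1=\cE(w_k)=\lambda_k\ip f{(w_k-\ip{w_k}1)^2}\le|\lambda_k|\,\|f\|_\infty/\gamma .
\]

Now take a general system. For $h>0$, let $Y^h$ be the jump process with $A_h=(I-P_h)/h$. Its form satisfies $\cE_h\le\cE$ and vanishes only on constants. Since $1/s\le h/(1-e^{-hs})\le1/s+h$, the system $(Y^h,f)$ has
\[
\sigma^2\le\sigma_h^2\le\sigma^2+2h\|f\|_2^2 .
\]
Let $\Pi_n$ be the conditional expectations on a refining sequence of finite partitions that generates the Borel sets; we discard null cells. The restriction of $\cE_h$ to functions constant on cells is the form of an irreducible reversible chain, with generator $-\Pi_nA_h\Pi_n$. By (\ref{dirichlet}), the diffusion coefficient of $\Pi_nf$ for this chain increases to $\sigma_h^2$. For large $n$ there are at least two cells. We can then perturb $\Pi_nf$ to a centered, nowhere vanishing $f_n$, changing its values and its diffusion coefficient by at most $1/n$. This defines a finite system.

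We let $n\to\infty$ and then $h\to0$. In both steps the semigroups converge strongly, and multiplication by $e^{i\theta f_n}$ converges strongly to multiplication by $e^{i\theta f}$. So the joint characteristic functions of the velocities converge, and Lemma \ref{lem:continuity} applies twice. The diffusion coefficients converge too.

For bounded $w$ in the domain of $\cE$, apply (\ref{trial}) to $\Pi_nw$. Since $\cE_h$ is continuous on $L_2(\mu)$ and $\cE_h\le\cE$, we obtain (\ref{trial}) for $(Y,f)$ and $w$. Optimizing over multiples of $w$ gives $v>0$ and
\[
R(c)\le\ip{|f|}{w^2}+\frac c2\cE(w)\quad\text{if }\ip fw=1 .
\]
By (\ref{dirichlet}), $\limsup R(c)/c\le1/\sigma^2$. On the other hand, $\rho$ is nonnegative, nondecreasing and concave, as a pointwise limit of such functions. This proves the first part. For the second, the finite chains have spectral gap at least $(1-e^{-h\gamma})/h$, and $\|f_n\|_\infty\le\|f\|_\infty+1/n$. So (\ref{compare}) passes to the limit, and letting $c'\to\infty$ gives (\ref{exponential}).
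\end{proof}

\subsection{The total $p$-variation}

For $1<p<2$, let $K_p$ be the supremum of $d_p/(m^{2-p}\sigma^{2p-2})$ over all systems. This ratio does not change when space or time is rescaled.

\begin{theorem}
\label{th:pvar}
We have $\Gamma(p+1)\le K_p\le\Gamma(p+1)\Gamma(2-p)$. For every system and all $\epsilon,T>0$,
\begin{equation}
\label{inequality}
\E D_p(X^\epsilon)_T^p\le K_p\,\big(\E D_1(X^\epsilon)_T\big)^{2-p}\,(\sigma^2T)^{p-1}.
\end{equation}
\end{theorem}
\begin{proof}
We use the identity $|x|^p=p(p-1)\int_0^\infty(|x|-c)_+c^{p-2}dc$ and move the supremum inside the integral (a similar bound appears in \cite{Picard}). By (\ref{additive}) and (\ref{series}),
\begin{align*}
d_p&\le p(p-1)\int_0^\infty c^{p-2}v(c)\,dc\le p(p-1)\int_0^\infty\frac{m\,c^{p-2}}{1+mc/\sigma^2}\,dc\\
&=\Gamma(p+1)\Gamma(2-p)\,m^{2-p}\sigma^{2p-2}.
\end{align*}
In the telegraph model with $m=\sigma=1$, the monotone runs have independent standard exponential lengths. Partitioning at their endpoints gives $d_p\ge\Gamma(p+1)$. Finally, (\ref{inequality}) follows from $\E D_p(X^\epsilon)_T^p\le\epsilon^{p-2}Td_p$ and $\E D_1(X^\epsilon)_T=mT/\epsilon$.
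\end{proof}

In particular, $K_p\to1$ as $p\downarrow1$. We do not know whether the telegraph model attains $K_p$. In statistical terms, the theorem says that as $T/\epsilon^2\to\infty$,
\begin{equation}
\label{lower}
\frac1T\left(\frac{D_p(X^\epsilon)_T^p}{K_p\,D_1(X^\epsilon)_T^{2-p}}\right)^{\frac1{p-1}}\longrightarrow\ \underline\sigma_p^2:=\left(\frac{d_p}{K_pm^{2-p}}\right)^{\frac1{p-1}}\le\sigma^2
\end{equation}
in probability. Any upper bound for $K_p$ can be used in its place. Two examples show the limits of this statement.

\begin{itemize}
\item[(i)] {\it The rates $d_p$, $1\le p\le p_0<2$, give no upper bound on $\sigma^2$ if they are known only to finite precision.} Add to $X$ an independent telegraph process with speed $\delta$ and diffusion coefficient $s^2$. This raises $\sigma^2$ by the arbitrary amount $s^2$. By Minkowski's inequality, $d_p^{1/p}$ changes by at most $(K_p\delta^{2-p}s^{2p-2})^{1/p}$, where $K_1=1$. This tends to zero with $\delta$, uniformly in $p\le p_0$.

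\item[(ii)] {\it Without reversibility, no constant works in (\ref{inequality}).} Let $dY=dt+\sqrt{2\delta}\,dW$ on the circle and $f=\cos$. Then $m=2/\pi$ and $\sigma^2=\delta/(1+\delta^2)\to0$ as $\delta\to0$. But $d_p\ge\E|X_\pi|^p/\pi\to\E|2\sin Y_0|^p/\pi>0$.
\end{itemize}

\subsection{The limit $p\uparrow2$}

We now show that the whole family of $p$-variations does determine $\sigma^2$. Write $\eta=2-p$ and $L_p=2\log(1/\eta)$.

\begin{theorem}
\label{th:limit}
As $p\uparrow2$, $K_p/L_p\to1$. For every system, $d_p/L_p\to\sigma^2$, and so the lower bound $\underline\sigma_p^2$ in (\ref{lower}) converges to $\sigma^2$.
\end{theorem}

We first prove a Brownian estimate, by a covering argument of the kind used in \cite{Taylor,LL}. Let $\phi(x)=(|x|^p-|x|)_+$. This function is convex, vanishes on $[-1,1]$ and is at most $x^2$.

\begin{lemma}
\label{lem:brownian}
There are constants $b_p=(1+o(1))L_p$ and $C_p<\infty$, for $3/2\le p<2$, such that $\E V_\phi(B)_\tau\le b_p\E\tau+C_p$ for every stopping time $\tau$.
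\end{lemma}
\begin{proof}
Fix $\theta\in(0,1/3)$ and set $q=(1+\theta)/(1-\theta)<2$. Let $\ell_k=(1+\theta)^k$ and $I_{jk}=[j\theta\ell_k,j\theta\ell_k+\ell_k]$, for $k\in{\mathbb Z}$ and $j\ge0$. Given $[s,t]$, take the least $k$ with $(1-\theta)\ell_k\ge t-s$, and $j=\lfloor s/(\theta\ell_k)\rfloor$. Then $[s,t]\subset I_{jk}$ and $\ell_k<q(t-s)$. Since $q<2$, different intervals of a partition receive different $I_{jk}$.

Let $\chi=(2+\theta)\log(1/\eta)\ge1$. The intervals with $\phi(B_t-B_s)\le\chi\ell_k$ contribute at most $q\chi\tau$ in total. For the others, we bound the increment by the range of $B$ on $I_{jk}$, which is independent of the event $\{\tau>j\theta\ell_k\}$. If $\Omega$ is the range of $B$ on $[0,1]$, this gives
\[
\E V_\phi(B)_\tau\le q\chi\,\E\tau+\sum_k\Big(1+\frac{\E\tau}{\theta\ell_k}\Big)\ell_ke_k,
\qquad e_k=\E\big[\Omega^2;\ \phi(\sqrt{\ell_k}\,\Omega)>\chi\ell_k\big].
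\]
As $\Omega$ is a supremum of centered Gaussian variables of variance at most $1$, we have $\E[\Omega^2;\Omega^2>x]\le C_\theta e^{-x/(2+\theta)}$. For $k\le0$, the event in $e_k$ implies $\Omega^2>1/\ell_k$. For $k>0$, it implies $\Omega^p>\chi\ell_k^{\eta/2}\ge1$, and so
\[
\Omega^2>\chi\ell_k^{\eta/2}\ge\chi+\tfrac12\eta k\log(1+\theta).
\]
Therefore $\sum_k\ell_ke_k<\infty$, and $\sum_ke_k\le C'_\theta(1+\eta^{-1}e^{-\chi/(2+\theta)})=2C'_\theta$. The inequality thus holds with $b_p=q\chi+2C'_\theta/\theta$. We let $\theta\to0$ slowly as $p\uparrow2$.
\end{proof}

We will also use the Skorokhod embedding \cite{Dubins}: for a square integrable martingale $(M_i)_{i\ge0}$ with $M_0=0$, there are stopping times $0=\tau_0\le\tau_1\le\cdots$ of $B$ such that $(B_{\tau_i})$ has the law of $(M_i)$ and $\E\tau_i=\E M_i^2$.

\begin{proof}[Proof of Theorem \ref{th:limit}]
Call $f$ {\it regular} if $f=Ag$ with $f$ and $g$ bounded. In that case,
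\[
M_t=X_t+g(Y_t)-g(Y_0)
\]
is a martingale with $\E M_t^2=\sigma^2t$. Every $f$ is a limit of regular functions in the norm $\|\cdot\|_2+\sigma(\cdot)$. Indeed, $f'=(I-P_t)w=A\int_0^tP_sw\,ds$ is regular for bounded $w$, and $f-f'=P_tf+(I-P_t)(f-w)$. The first term is small for large $t$, and the second has norm at most $(1+\sqrt{2t})\|f-w\|_2$.

{\it Upper bound.} Let $f$ be regular, and rescale so that $m=\sigma=1$. We use the forward-backward decomposition of Lyons and Zheng \cite{LZ}. If $\hat M$ is built like $M$ from the reversed path $(Y_{T-t})_{t\le T}$, it has the same finite-dimensional distributions as $M$, and
\[
X_t-X_s=\tfrac12(M_t-M_s)+\tfrac12(\hat M_{T-s}-\hat M_{T-t}).
\]
Restrict the partitions to a finite grid and use the convexity of $\phi$. Then embed each of the two martingales and apply Lemma \ref{lem:brownian}. Refining the grid gives $\E V_\phi(X)_T\le b_pT+C_p$. Since $|x|^p\le|x|+\phi(x)$, we get $d_p\le1+b_p$. Undoing the scaling,
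\[
\E D_p(X)_T^p\le(1+b_p)\,m^{2-p}\sigma^{2p-2}\,T\quad\text{for all }T.
\]
This extends to all $f$ by approximation, because $D_p$ is a seminorm bounded by $D_1$. Thus $\limsup K_p/L_p\le1$, and $\limsup d_p/L_p\le\sigma^2$ for every system.

{\it Lower bound.} Let $S_j=B_j$ for integer $j$, and $n=\lfloor\exp(1/(\eta\log(1/\eta)))\rfloor$. Then $n^\eta\to1$ and $2\log\log n\sim L_p$. With probability tending to one, the range of $S$ up to time $n$ is at most $n$, and then $D_p(S)_n^p\ge n^{-\eta}D_2(S)_n^2$. By Theorem \ref{th:LL},
\[
a_p:=\E D_p(S)_n^p/n\ge(1-o(1))L_p .
\]
For fixed $p$, the law of large numbers for blocks of length $n$ gives $\liminf_jD_p(S)_j^p/j\ge a_p$ almost surely.

Let $f$ be regular, and let $C$ bound both $|M_i-X_i|$ and $|M_{i+1}-M_i|$ for integer $i$. Embed $(M_i)$ in $B$. Since the $\tau_i$ are integrable, optional stopping gives $|B_t-B_{\tau_i}|\le C$ on $[\tau_i,\tau_{i+1}]$. So $\tau_j-\sum_{i<j}(B_{\tau_{i+1}}-B_{\tau_i})^2$ is a martingale whose increments are bounded in $L_2$. Together with the ergodic theorem, this yields $\tau_j/j\to\sigma^2$ almost surely. By Minkowski's inequality,
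\[
D_p(S)_{\lfloor\tau_j\rfloor}\le D_p\big((B_{\tau_i})\big)_j+2C\tau_j^{1/p},\qquad
D_p\big((M_i)\big)_j\le D_p(X)_j+2Cj^{1/p}.
\]
Dividing by $j^{1/p}$ and letting $j\to\infty$, we find
\[
(\sigma^2a_p)^{1/p}\le d_p^{1/p}+2C(1+\sigma^{2/p}).
\]
Hence $d_p/L_p\to\sigma^2$ for regular $f$. For general $f$ and regular $f'$, we have $d_p(f)^{1/p}\ge d_p(f')^{1/p}-d_p(f-f')^{1/p}$. The upper bound then gives
\[
\liminf_{p\uparrow2}\,(d_p(f)/L_p)^{1/p}\ge\sigma(f')-\sigma(f-f'),
\]
which can be made arbitrarily close to $\sigma(f)$. Finally, any one system now shows that $\liminf K_p/L_p\ge1$.
\end{proof}

\subsection{Estimating $\sigma^2$ and the scale separation $\epsilon$}

For estimation, the chords of $R$ have an advantage over the limit $p\uparrow2$. By (\ref{exponential}), $R$ is exponentially close to a straight line. We first extend this to the OU model, where $f$ is unbounded. The constant that appears is the Milne length of Marshall and Watson \cite{MW}. We obtain it from the chain solved in \cite{AMS}, whose OU limit was studied in \cite{KM}.

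\begin{lemma}
\label{lem:OU}
In the OU model, (\ref{exponential}) holds with $\lambda=\sqrt2/\sigma$ and $\rho_\infty=\sqrt2\,|\zeta(1/2)|/\sigma$, where $\zeta$ is the Riemann zeta function.
\end{lemma}
\begin{proof}
By scaling, we may take $\sigma^2=2$, so that the velocity has covariance $e^{-|t|}$. Take $n=2J+1$ independent signs, each flipping at rate $1/2$. Let $y\in\{0,\dots,n\}$ count the positive ones, and let $f=(2y-n)/\sqrt n$. This is a finite system with $g=f$ and $\sigma^2=2$. By the central limit theorem and Lemma \ref{lem:continuity}, its function $\rho$ converges to that of the OU model.

The operator $-A+zf$ is the restriction to symmetric functions of a sum of $n$ one-sign operators, each with eigenvalues $-\frac12\pm r$, where $r^2=\frac14+z^2/n$. Its eigenvalues are thus $-n/2+(n-2k)r$, $0\le k\le n$. It follows that the eigenvalues of $f^{-1}A$ on $\cH$ are $\pm z_k$, where
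\[
z_k=\frac{\sqrt{nk(n-k)}}{n-2k}\ge1,\qquad1\le k\le J.
\]
By (\ref{compare}), the finite system satisfies (\ref{exponential}) with $\lambda=1$ and some limit $\rho^n_\infty$. It remains to show that $\rho^n_\infty\to-\zeta(1/2)$.

Let $w$ minimize (\ref{rho}) with $\tanh$ replaced by $1$; the minimum is $\rho^n_\infty$. We have $\beta=1$. By uniqueness, $w$ is odd under $y\mapsto n-y$, so $\beta_0=0$. The Lagrange equation is $|f|w+f\sum_k{\rm sign}(\lambda_k)\beta_kw_k=\rho^n_\infty f$. On $\{f<0\}=\{y\le J\}$, it says that
\[
u(x,y)=x+f(y)+\rho^n_\infty+2\sum_{\lambda_k<0}\beta_ke^{\lambda_kx}w_k(y)
\]
vanishes at $x=0$. Now $\partial_xu=f^{-1}Au$ and $A$ is tridiagonal, so the derivatives of $u(\cdot,0)$ of orders $0,\dots,J$ vanish at $0$. The Laplace transform of $u(\cdot,0)$ is therefore ${\mathcal O}(s^{-J-2})$ at infinity. It is rational with denominator $s^2\prod_k(s+z_k)$, so it equals $s^{-2}\prod_k(1+s/z_k)^{-1}$. Comparing the coefficients of $1/s$ at zero gives
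\[
\rho^n_\infty=\sqrt n-\sum_{k=1}^Jz_k^{-1}.
\]
Write $z_k^{-1}=k^{-1/2}+n^{-1/2}\psi(k/n)$, with $\psi(x)=(1-2x)/\sqrt{x(1-x)}-x^{-1/2}$. On $[0,1/2]$, $\psi$ has bounded variation and integral $1-\sqrt2$. Also, $\sum_{k\le J}k^{-1/2}=\sqrt{2n}+\zeta(1/2)+o(1)$. Hence $\sum_kz_k^{-1}=\sqrt n+\zeta(1/2)+o(1)$.
\end{proof}

Suppose now that we observe $X^\epsilon$ on $[0,T]$. Let $D_1=D_1(X^\epsilon)_T$, and let $c$ be the largest integer power of $2$ not exceeding $(T/D_1)\log^2(D_1^2/T)$. We set $\hat R(b)=T/V^b(X^\epsilon)_T$ and read off the slope and the intercept of one chord:
\[
\hat\sigma^2=\frac c{\hat R(2c)-\hat R(c)},\qquad\hat\rho=2\hat R(c)-\hat R(2c).
\]
Neither $\epsilon$ nor the fast dynamics enters these definitions.

\begin{theorem}
Consider either the OU model, or a reversible, smooth, uniformly elliptic diffusion on a torus with bounded $f$. As $N=T/\epsilon^2\to\infty$,
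\[
\hat\sigma^2=\sigma^2+{\mathcal O}_P\big(N^{-1/2}\log^2N\big),\qquad
\hat\rho/\epsilon=\rho_\infty+{\mathcal O}_P\big(N^{-1/2}\log^4N\big).
\]
\end{theorem}
\begin{proof}
We claim that ${\rm Var}\,V^r(X)_N\le CN$, uniformly in $r\ge0$ and $N\ge1$. In the OU model, $V^r(X)_N$ is a supremum of Gaussian variables of the form $\int_0^Nh\,dX-{\rm const}$, with $h$ deterministic and $|h|\le1$. Each has variance at most $\sigma^2N$, and by the Gaussian Poincar\'e inequality so does the supremum. On the torus, Doeblin's condition holds, so copies of $Y$ started at any two points can be made to coalesce in a time of bounded mean. By (\ref{lipschitz}), the martingale $\E[V^r(X)_N\mid Y_s,\,s\le i]$ then has bounded increments, and its initial value has bounded oscillation. This proves the claim.

By (\ref{additive}), $V^r(X)_N=Nv(r)+{\mathcal O}_P(\sqrt N+r)$. Also, $\hat R(\epsilon r)=\epsilon N/V^r(X)_N$, and (\ref{exponential}) holds in both cases. For deterministic $1\le r=o(\sqrt N)$, we conclude that
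\[
\hat R(\epsilon r)/\epsilon=r/\sigma^2+\rho_\infty+{\mathcal O}(e^{-\lambda r})+{\mathcal O}_P(r^2/\sqrt N).
\]
Finally, $\epsilon D_1/T\to m$ in probability. So with probability tending to one, $c/\epsilon$ is one of at most four deterministic numbers of order $\log^2N$. We apply the expansion to these numbers and their doubles.
\end{proof}

For $T=\epsilon^\alpha$, the error of $\hat\sigma^2$ is of order $\epsilon^{(2-\alpha)/2}$ up to logarithms. This is the rate that \cite{Pap} sought from a supremum over partitions, whereas optimal subsampling gives $\epsilon^{(2-\alpha)/3}$ there. Without a model, $\epsilon$ is defined only up to a constant factor, and $\hat\rho$ estimates the intrinsic quantity $\epsilon\rho_\infty$. In the OU model, Lemma \ref{lem:OU} fixes the factor, and
\[
\hat\epsilon:=\frac{\hat\sigma\,\hat\rho}{\sqrt2\,|\zeta(1/2)|}
\]
satisfies $\hat\epsilon/\epsilon=1+{\mathcal O}_P(N^{-1/2}\log^4N)$.

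\end{document}
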